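# How Close Can Mirror Twins Be Made? Exact Limits for One and Two Learned Latent Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ALRITE treatment effect model trains one latent space per arm, so that the samples of that arm lie close to their *mirror twins*, the nearest samples of the other arm. This paper determines what a learned linear embedding from $\mathbb R^d$ to $\mathbb R^k$ can achieve on this criterion. When $d/n\to\theta$, the least twin distance for an arm of proportion $p>\theta$ is $n^{-p/(k(p-\theta))+o(1)}$, polynomially below the classical $n^{-1/k}$. A bounded number of least-squares steps approaches this exponent, arbitrarily near any given embedding. For a latent space shared by both arms, the exact trade-off is obtained in terms of the overlap. One latent space does as well as two if and only if the latent propensity is asymptotically $1/2$. Lastly, all counter-factual importance weight can be moved onto a prescribed vanishing fraction of the samples, with a sharp threshold at $d\log n=nH$, where $H$ is the entropy of the treatment given the representation.

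## 1 Introduction

Each individual in an observational study reveals only one of its two potential outcomes. A classical remedy borrows the missing outcome from the most similar individual of the other arm. As similar individuals are scarce in high dimension, it is natural to look for them in a learned latent space.

Lacombe and Sebag [1] turn this idea into a training criterion. Their ALRITE loss penalizes the latent distance from a sample to its mirror twin, called its *counter-factualizability*. It also reweights each sample by the number of times it serves as a twin, called its *counter-factual importance weight*. They argue that control and treated samples call for different latent spaces. They also mention the risk that training might steer the weights away from samples that are hard to fit. Neither effect is quantified, which raises the following question: *which twin distances and weights can be obtained by choosing the embedding after seeing the data, and what does the second latent space add?*

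The main contribution of this paper is an answer for linear embeddings, with exact exponents and an exact threshold. Section 2 reviews related work. Section 3 presents an algorithm and three theorems, and the paper closes with some perspectives.

**Notations.** The samples $(x_i,t_i)\in\mathbb R^d\times\{0,1\}$, $i\le n$, are independent copies of $(X,T)$. Arm $t$ contains $n_t$ samples. The proportions $p_t=\mathbb P(T=t)\in(0,1)$ and the latent dimension $k\ge1$ are fixed, while $d$ grows with $n$. An *embedding* is a map $x\mapsto W^\top x$ with $W\in\mathbb R^{d\times k}$ and $W^\top W=I$; this normalization prevents distances from being shrunk by rescaling. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. "Whp" means with probability tending to one.

**Assumptions.** Two assumptions are made throughout, with $K_0$ independent of $n$.

- *Light tails:* $\mathbb E\exp(\langle X,u\rangle^2/K_0^2)\le2$ for all unit vectors $u$.
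- *Gaussian component:* $X=M+G$, where $G\sim\mathcal N(0,I_d)$ is independent of $(M,T)$.

The dependence between $M$ and $T$ is arbitrary. Gaussian arms with bounded means and covariances between $I$ and $CI$ are an example.

**Quantities of interest.** The mirror twin of sample $i$ minimizes $|W^\top(x_i-x_j)|$ over $t_j\ne t_i$, with ties broken arbitrarily. The weight $w_j$ counts the samples whose twin is $j$. The counter-factualizability of arm $t$ is
$$\mathrm{CF}_t(W)=\frac1{n_t}\sum_{t_i=t}\ \min_{t_j\ne t}|W^\top(x_i-x_j)|^2 .$$
With $\eta_W(z)=\mathbb P(T=1\mid W^\top X=z)$ the latent propensity, the *overlap* and the *treatment entropy* (in nats) are
$$\omega(W)=\mathbb E\big[\min(\eta_W,1-\eta_W)(W^\top X)\big],\qquad H(W)=H(T\mid W^\top X).$$

A *reference embedding* $W_*$ is any deterministic sequence of embeddings, for instance one suited to outcome prediction. A *perturbation* of $W_*$ is a data-dependent embedding $\hat W$ with $\|\hat W-W_*\|\to0$ in probability. A data-dependent embedding *attains* $(a_0,a_1)$ if, for every $\varepsilon>0$, whp $\mathrm{CF}_t(\hat W)\le n^{-2a_t/k+\varepsilon}$ for $t=0,1$.

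## 2 State of the art

### 2.1 Matching in a given space

For a fixed $k$-dimensional representation, and under regularity conditions, Abadie and Imbens [2] show that matching distances are of order $n^{-1/k}$ and that match counts have bounded moments. Recent work refines the limit theory [3] and covers unbounded supports [4]. These results do not optimize the space over the sample. Learned representations for treatment effects were developed in [5, 6], and ALRITE [1] makes the twins depend on the embedding being trained.

### 2.2 Projection pursuit

Diaconis and Freedman [7] and Bickel, Kur and Nadler [8] study which empirical distributions can be produced by projecting a Gaussian cloud. All projections look Gaussian when $d=o(n)$, and exceptional ones appear when $d/n\to\theta>0$. When $d\ge n$, a whole class can be projected onto a single point [9].

The closest work is by Montanari and Zhou [10]. They prove outer bounds on the feasible limit laws, and inner bounds by a second moment computation over pairs of projections. In particular, a feasible law has information dimension at least $k(1-\theta)$. The laws reachable by message passing and by Lipschitz algorithms are characterized in [11, 12].

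### 2.3 Discussion

The projection pursuit results describe weak limits, which do not determine twins. All perturbations of a given embedding have the same weak limit, yet their twin distances can differ by powers of $n$. The bound of [10] suggests the exponent $1/(1-\theta)$, which corresponds to the spacing of $n$ points on a set of dimension $k(1-\theta)$. The true exponents are larger and depend on the arm. The transition for the weights occurs at $d\asymp n/\log n$, where weak limits show no overfitting at all.

The proofs use the second moment scheme of [10], together with randomized rounding [13] and Gaussian smoothing of lattices [14]. The planted laws are relatives of the "Gaussian pancakes" of [15].

## 3 Mirror twins under a learned embedding

### 3.1 Intuition

One least-squares step can place about $d$ samples at chosen latent positions. If it rounds them to a fine grid, the other samples move by roughly one mesh width, and their coarser digits are preserved. At each scale, the digits of a different fraction $\theta/p_t$ of arm $t$ can therefore be frozen.

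Each sample then lies in a Cantor-like set of dimension $k(1-\theta/p_t)$. A few samples of the other arm, called *anchors*, suffice to cover these sets finely.

When both arms are served at once, a treated and a control sample can be each other's twin, so that one constraint serves two samples. About $\omega n$ disjoint pairs are available. The number of constraints is thus $(1-\omega)n$, against $p_tn$ for a single arm.

### 3.2 Algorithm

Fix an arm $t$, a real $b\in(0,1)$, and integers $1\le v<J$ with $v/J<\theta/p_t$. Put
$$L=\log n,\qquad \Gamma=\lfloor n^{b/(k(J-v))}\rfloor,\qquad \ell_j=L^{-1}\Gamma^{1-j}.$$
Split arm $t$, by index, into $J$ nearly equal groups $I_1,\dots,I_J$. Let $S_j=I_j\cup\dots\cup I_{j+v-1}$, with indices modulo $J$, and define
$$\mathcal K_r=\{z\in[-L,L]:\ \operatorname{dist}(z,\ell_j\mathbb Z)\le L\ell_{j+1}\text{ for all }j\le J\text{ with }I_r\subset S_j\}.$$
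The *targets* are the centres of the grid cubes of side $\ell_{J+1}$ that meet some $\mathcal K_r^k$. Write $\mathbf X_S$ for the matrix with rows $x_i$, $i\in S$, and $\mathbf X_S^+$ for its pseudo-inverse.

> **Algorithm 1 (cyclic rounding).**
> 1. Choose by index a set $A$ of samples of arm $1-t$, one per target. With $\mathbf u$ the matrix of targets, set $W=W_*+\mathbf X_A^+(\mathbf u-\mathbf X_AW_*)$.
> 2. For $j=1,\dots,J$: round each coordinate of $W^\top x_i$, $i\in S_j$, to an adjacent point of $\ell_j\mathbb Z$, independently and without bias. Let $\mathbf e$ collect the displacements, with zero rows for $A$. Set $W\leftarrow W+\mathbf X_{S_j\cup A}^+\mathbf e$.
> 3. Return $W(W^\top W)^{-1/2}$.

### 3.3 Formal guarantees

The proofs are deferred to the Appendix. Theorems 1 and 2 assume $d/n\to\theta$ with $0<\theta<\min(p_0,p_1)$, and use the notation
$$a(p)=\frac{p}{p-\theta}.$$
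The first result describes what each arm obtains from a latent space of its own.

**Theorem 1 (two latent spaces).** *For $t=0,1$,*
$$\min_W\mathrm{CF}_t(W)=n^{-2a(p_t)/k+o_P(1)}.$$
*Moreover, for every $a<a(p_t)$ there are constants $b,v,J$ with the following property. For any reference embedding, Algorithm 1 returns a perturbation in which whp every sample of arm $t$ is within $n^{-a/k}$ of its twin.*

This exponent does not depend on the confounding. For a shared latent space it does.

**Theorem 2 (one latent space).** *Let $\omega(W_*)\to\omega$ and $q=1-\omega$. A pair $(a_0,a_1)\in[1,\infty)^2$ is attained by a perturbation of $W_*$ if and only if*
$$\Lambda:=(q-\theta)\big(\min(a_0,a_1)-1\big)+(p_0-\theta)(a_0-a_1)_++(p_1-\theta)(a_1-a_0)_+\le\theta. \tag{1}$$
*A pair in $[1,\infty)^2$ attained by any data-dependent embedding satisfies (1) with $q=\max(p_0,p_1)$.*

Region (1) is the quadrilateral with vertices $(1,1)$, $(a(p_0),1)$, $(a(q),a(q))$ and $(1,a(p_1))$. Two latent spaces give the whole rectangle with corner $(a(p_0),a(p_1))$. If $W_*^\top X$ is independent of $T$, then $q=\max(p_0,p_1)$ and (1) is the exact region over all embeddings. Such a $W_*$ exists in a randomized trial, and for Gaussian arms with a common covariance.

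**Corollary.** *A single perturbation of $W_*$ attains $(a(p_0),a(p_1))$ if and only if $\omega=1/2$, that is, $\eta_{W_*}(W_*^\top X)\to1/2$ in probability.*

Indeed, suppose $p_0\ge p_1$. At the corner, $\Lambda=\theta\frac{q-\theta}{p_0-\theta}+(p_1-\theta)(a(p_1)-a(p_0))$. Since $q\ge p_0$, this is at most $\theta$ exactly when $q=p_0=p_1$.

The last result concerns the weights, and involves a smaller dimension.

**Theorem 3 (collapse of the weights).** *Let $d\log n/n\to\lambda\in(0,\infty)$.*

*(i) If a data-dependent embedding $\hat W$ gives positive weight to only $o_P(n)$ treated samples, then $H(\hat W)\le\lambda+o_P(1)$. For a perturbation of $W_*$, this forces $\limsup H(W_*)\le\lambda$.*

*(ii) If $\limsup H(W_*)<\lambda$, there is $b'<1$ with the following property. Let $S$ be any set of at least $n^{b'}$ treated samples, chosen independently of the covariates given the treatments. Some perturbation of $W_*$ whp gives weight zero to every treated sample outside $S$.*

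Since $H\le\log2$, part (ii) applies to every reference embedding as soon as $\lambda>\log 2$.

### 3.4 Discussion

Theorems 1 and 2 give a precise form to the asymmetry put forward in [1], as three examples show.

| Assignment | $p_1$ | $\omega$ | $\theta$ | Two spaces: $(a_0,a_1)$ | One space near $W_*$: best common exponent |
|---|---|---|---|---|---|
| Fair coin | 1/2 | 1/2 | 1/4 | (2, 2) | 2 |
| Confounded | 1/2 | 1/4 | 1/4 | (2, 2) | 3/2 |
| Biased coin | 1/5 | 1/5 | 1/10 | (8/7, 2) | 8/7 |

Unequal arm sizes thus separate one space from two even without confounding.

Any exponent above 1 is however an in-sample effect. Latent densities are at most 1, so a fresh sample falls within $\varepsilon n^{-1/k}$ of some training sample with probability at most $(2\varepsilon)^k$, whatever the learned embedding. This does not contradict the error bounds of [1], which assume that the outcome models factor exactly through the learned embedding.

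Theorem 3 shows that the distortion of the weights mentioned in [1] is possible. Suppose the outcome noises $\epsilon_j$ are i.i.d. with a fixed law, independent of covariates and treatments. Let $c$ be in their support, and take for $S$ the $\lceil n^{b'}\rceil$ treated samples whose noise is nearest to $c$. Above the threshold, a vanishing perturbation yields
$$\frac1{n_0}\sum_{t_j=1}w_j\epsilon_j\to c,\qquad \frac1{n_0}\sum_{t_j=1}w_j\epsilon_j^2\to c^2$$
in probability. The weighted noise term $\kappa_Y$ in the bounds of [1] therefore cannot be treated as a constant when optimizing the embedding.

The results are asymptotic and concern linear embeddings of fixed latent dimension. The existence proofs in Theorems 2 and 3 give no efficient algorithm, and no claim is made about what gradient descent finds.

## 4 Conclusion

Three quantities govern what a linear embedding can do to the mirror twins. The size of an arm determines its best twin distance, the overlap determines the cost of sharing a latent space, and the treatment entropy determines when the weights can collapse. Each effect occurs arbitrarily near the reference embedding, which argues for evaluating twins on held-out samples.

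A first perspective is to decide whether the whole region (1), or the threshold of Theorem 3, can be reached in polynomial time. A second is to replace the twin by several neighbours, as proposed in [1], and to find how many are needed to prevent the collapse.

## A Appendix: Proofs

### A.1 Preliminaries

Throughout, $L=\log n$, and $c,C$ are positive constants independent of $n$. Write $x_i=m_i+g_i$, and let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. In all three theorems, $n^{1-o(1)}\le d\le n$. Index sets are chosen independently of the $(m_i,g_i)$ given the treatments. Four standard facts are used; see [16] for the first two.

**(F1)** Whp $\|\mathbf X_S\|\le C\sqrt{|S|+d}$. If $U\in\mathbb R^{d\times k}$ is independent of $(m_i,g_i)$ given the treatments, then $|U^\top x_i|+|U^\top m_i|\le C\|U\|\sqrt L$ with probability at least $1-n^{-2}$.

**(F2)** Whp, for all $U\in\mathbb R^{d\times k}$, $\sum_i|U^\top x_i|^2\le Cn\|U\|^2$. Hence at most $Cn/s^2$ samples have $|U^\top x_i|>s\|U\|$. The embeddings admit a $\delta$-net of size at most $(3/\delta)^{dk}$.

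**(F3)** The pair $(W^\top X,T)$ has density $f_t^W(z)=\mathbb E[1_{T=t}\,\varphi_I(z-W^\top M)]$. It follows that $f_0^W+f_1^W\le1$ and $\|\nabla f_t^W\|_{L^1}\le\sqrt k$. Uniformly in $n$, $f_t^W(z)$ is Lipschitz in $(W,z)$ and bounded below for $z$ in a fixed ball.

**(F4)** If $\Sigma\succeq c\,\ell^2L^2I_m$ with $m\le2k$, Poisson summation gives, uniformly in $z$,
$$\ell^m\sum_{y\in\ell\mathbb Z^m}\varphi_\Sigma(y-z)=\sum_{\xi\in\mathbb Z^m}e^{-2\pi^2\xi^\top\Sigma\xi/\ell^2}e^{2\pi i\langle\xi,z\rangle/\ell}=1+O(n^{-10}).$$
So a nonnegative $\ell\mathbb Z^m$-periodic function of mean 1 has expectation $1+O(n^{-10})$ under $\mathcal N(z,\Sigma)$.

Normalization is harmless. If $\|W-\sigma W_*\|=o(\sigma)$, then $W(W^\top W)^{-1/2}$ is a perturbation of $W_*$, and its latent distances are those of $W$ times $(1+o(1))/\sigma$, uniformly.

**Lemma 4 (anchors).** *(i) If $|S|\le(1-\varepsilon)d$, then whp $\mathbf X_S$ has full row rank and $\|\mathbf X_S^+\|\le C/\sqrt d$.*

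*(ii) Let $|A|\le n^{b+o(1)}$ with $b<1$, let $\sigma\in\{1,L\}$, and let the rows of $\mathbf u$ be deterministic targets of norm at most $n^{o(1)}$. Put $U=\mathbf X_A^+(\mathbf u-\sigma\mathbf X_AW_*)$. Whp $\sigma W_*+U$ sends the samples of $A$ to their targets, $\|U\|\le n^{-c}$, and $\max_{i\notin A}|U^\top x_i|\le n^{-c}$.*

*Proof.* (i) For a unit vector $y$, $\mathbf X_S^\top y$ is a shifted standard Gaussian given the $m_i$. Thus $\mathbb P(|\mathbf X_S^\top y|\le2s\sqrt d)\le(Cs)^d$. A union bound over an $(s/C)$-net of the sphere costs $(C/s)^{|S|}$, and the product tends to 0 for a small constant $s$. With (F1), this gives $|\mathbf X_S^\top y|\ge s\sqrt d$ for all unit $y$.

(ii) By (i) and (F1), $\|U\|\le n^{o(1)}\sqrt{|A|/d}$. As $U$ depends only on the samples of $A$, (F1) applies to the others. ∎

Let $N_W(\delta)$ be the least number of sets of diameter at most $\delta$ into which the $n$ latent samples can be partitioned.

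**Lemma 5 (clusters).** *Let $d/n\to\theta$, $b_1\ge b_0>0$ and $\kappa_0\ge\kappa_1>0$, with*
$$\kappa_1(b_1-1)+(\kappa_0-\kappa_1)(b_0-1)>\theta b_1 .$$
*Put $\delta_t=n^{-b_t/k}$. Whp no embedding has $N_W(\delta_t)\le(1-\kappa_t)n$ for both $t=0,1$.*

*Proof.* Given such a $W$, take $W'$ within $\delta_1$ of it in a fixed $\delta_1$-net. By (F2), $N_{W'}(3L\delta_t)\le(1-\kappa_t)n+Cn/L^2$. Under $W'$, the graph joining samples at distance at most $3L\delta_t$ therefore has spanning forests with at least $e_t=\lfloor\kappa_tn-Cn/L^2\rfloor$ edges. Take a forest of $e_1$ edges in the finer graph, and extend it to a forest of $e_0$ edges in the coarser one.

Once each tree is rooted, every vertex is a root or has a parent edge of one of the two kinds. There are thus at most $3^nn^{e_0}$ such marked forests. For fixed $W'$, integrating from the leaves with (F3) shows that each occurs with probability at most $(6L\delta_1)^{ke_1}(6L\delta_0)^{k(e_0-e_1)}$. The union bound over the forests and the net is
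$$\exp\big(nL[\theta b_1+\kappa_0-\kappa_1b_1-(\kappa_0-\kappa_1)b_0+o(1)]\big)\to0. \qquad∎$$

**Lemma 6 (overlap).** *Let $\omega(W_*)\to\omega$. Take a grid of cubes $Q$ of side $s\to0$, with $s^k\ge n^{-b}$ for some $b<1$. Let $n_t(Q)$ count the samples of arm $t$ with $W_*^\top x_i\in Q$. Then $\sum_Q\min(n_0(Q),n_1(Q))=(\omega+o_P(1))n$.*

*Proof.* We have $\omega(W_*)=\int\min(f_0^{W_*},f_1^{W_*})$. By (F3) and the Poincaré inequality, averaging over cubes changes each density by $O(s)$ in $L^1$. The claim thus holds for the expected counts. By Cauchy–Schwarz, the at most $n^{b+o(1)}$ cubes meeting $[-L,L]^k$ contribute at most $n^{(1+b)/2+o(1)}$ to $\sum_Q\mathbb E|n_t(Q)-\mathbb En_t(Q)|$. The other cubes contribute $o(n)$, by the light tails. ∎

### A.2 Proof of Theorem 1

*Lower bound.* Let $a>b_1>a(p_t)$ and $\mathrm{CF}_t(W)\le n^{-2a/k}$. By Markov's inequality, all but $o(n)$ samples of arm $t$ are within $n^{-b_1/k}/2$ of their twins. Grouping them by twin gives $N_W(n^{-b_1/k})\le n_{1-t}+o(n)$. Since $p_t(b_1-1)>\theta b_1$, Lemma 5 with $b_0=b_1$ and $\kappa_0=\kappa_1=p_t-\varepsilon$ excludes this whp, for all $W$ at once.

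*Number of targets.* The grids $\ell_j\mathbb Z$ are nested. At most $3L^2$ intervals of the first grid meet $\mathcal K_r$. From level $j$ to level $j+1$, this number is multiplied by at most $\Gamma$, and by at most $2L+4$ if $I_r\subset S_j$. The latter holds for exactly $v$ values of $j$. Hence $|A|\le n^{o(1)}\Gamma^{k(J-v)}\le n^{b+o(1)}$.

*Analysis of the algorithm.* By Lemma 4(ii) and (F1), whp step 1 places the anchors on their targets and leaves arm $t$ within $C\sqrt L$ of the origin. Since $vp_t/J<\theta$, Lemma 4(i) applies to each $S_j\cup A$. Round $j$ thus fixes the anchors, puts $S_j$ exactly on $\ell_j\mathbb Z^k$, and changes $W$ by at most $C\ell_j$. The output is therefore a perturbation.

In round $j$, sample $i$ moves by $x_i^\top\mathbf X_{S_j\cup A}^+\mathbf e$. The vector $x_i^\top\mathbf X^+_{S_j\cup A}$ has norm at most $C$, because $|x_i|\le C\sqrt n$. Given the data and the earlier rounds, the entries of $\mathbf e$ are independent, centred and bounded by $\ell_j$. By Hoeffding's inequality, whp all moves in round $j$ are at most $C\sqrt L\,\ell_j$.

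The moves after round $j$ then add up to less than $L\ell_{j+1}$. Each sample of $I_r$ ends in $\mathcal K_r^k$, so its distance to some anchor is at most
$$\sqrt k\,\ell_{J+1}=n^{-b/(k(1-v/J))+o(1)}.$$
Finally, $b/(1-v/J)\to a(p_t)$ as $b\uparrow1$ and $v/J\uparrow\theta/p_t$. ∎

### A.3 Proof of Theorem 2: necessity

By symmetry, assume $a_1\ge a_0$. Then
$$\Lambda=(p_1-\theta)(a_1-1)+(q-p_1)(a_0-1). \tag{2}$$
If $\Lambda>\theta$, Lemma 5 applies with $b_t=a_t-\varepsilon$, $\kappa_1=p_1-\varepsilon$ and $\kappa_0=q-\varepsilon$, for small $\varepsilon$.

Suppose that $\hat W$ attains $(a_0,a_1)$. Whp all but $o(n)$ samples of arm $t$ are within $\delta_t/3$ of their twins; call these samples good. As in A.2, $N_{\hat W}(\delta_1)\le n_0+o(n)$.

Let $\Pi$ be a maximal family of disjoint treated–control pairs at distance at most $\delta_0/3$. By maximality, each good sample belongs to a pair or has its twin in one. Hence $N_{\hat W}(\delta_0)\le|\Pi|+o(n)$. To contradict Lemma 5, it suffices to show that $|\Pi|\le(1-q+o_P(1))n$.

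For $q=\max(p_0,p_1)$, this follows from $|\Pi|\le\min(n_0,n_1)$.

For a perturbation, choose a deterministic $r\to0$ with $r\ge1/L$ and $\|\hat W-W_*\|\le r$ whp. By (F2), all but $o(n)$ pairs of $\Pi$ are at distance at most $3\sqrt r$ under $W_*$. Take a grid of side $r^{1/4}$. Only $o_P(n)$ of the points $W_*^\top x_i$ lie within $3\sqrt r$ of a cube boundary, so all but $o_P(n)$ pairs lie in a single cube. Lemma 6 gives $|\Pi|\le(\omega+o_P(1))n$. ∎

### A.4 A planting lemma

The two remaining constructions share the following setting. Fix $b\in(0,1)$, and put $\ell=n^{-b/k}$ and $h=\ell L$. Place a set $A$ of anchors by Lemma 4(ii) with $\sigma=L$.

Let $\mathcal E$ be the orthogonal complement of the anchors' covariates and of the columns of $W_*$. Its dimension is $D=d-o(d)$, and it is orthogonal to the columns of $U$. Let $V$ be a uniformly random orthonormal $k$-frame in $\mathcal E$, and put
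$$W_V=LW_*+U+V.$$
Every $W_V$ keeps the anchors on their targets and normalizes to a perturbation. A sample $i\notin A$ is sent to
$$z_i=\bar z_i+\xi_i,\qquad \bar z_i=(LW_*+U)^\top x_i+V^\top m_i,\qquad \xi_i=V^\top g_i .$$
In both constructions, $i$ ranges over the non-anchors.

Let $\mathcal F$ be generated by the treatments, all the $m_i$, the anchors, and the projections of the $g_i$ on $\mathcal E^\perp$. Let $V'$ be a conditionally independent copy of $V$, and $R=V^\top V'$. Given $(\mathcal F,V,V')$, the $\bar z_i$ and $\bar z_i'$ are fixed, and the pairs $(\xi_i,\xi_i')$ are i.i.d. $\mathcal N(0,\Sigma_R)$ with
$$\Sigma_R=\begin{pmatrix}I&R\\R^\top&I\end{pmatrix}.$$
The conditional covariance of $\xi_i$ given $\xi_i'$ is $\Delta=I-RR^\top$. Its eigenvalues are $s_l^2=1-\rho_l^2$, where $\rho_1,\dots,\rho_k$ are the singular values of $R$.

As a block of a Haar orthogonal matrix, $R$ has density $c_D\prod_ls_l^{D'}$ on $\{\|R\|<1\}$, where $D'=D-2k-1$ [17, Ch. 7]. Integrating over $\|R\|_F\le D^{-1/2}$ shows that $c_D\le CD^{k^2/2}$.

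**Lemma 7.** *Let $F_V\ge0$ be a function of $\mathcal F$, $V$ and $(\xi_i)$, and put $\chi=\mathbb E[F_VF_{V'}\mid\mathcal F,V,V']$. Assume that:*

*(a) $\mathbb E[F_V\mid\mathcal F]\to1$ in probability;*

*(b) $\chi\le(1+o(1))\exp(2nh\|R\|_F^2)$, uniformly, when $\min_ls_l^2\ge h$;*

*(c) $\chi\prod_ls_l^{D'}\le e^{-cn}$ when $0<\min_ls_l^2<h$.*

*Then whp $F_V>0$ for some $V$.*

*Proof.* Let $Z$ be the average of $F_V$ over $V$. By (b) and (c),
$$\mathbb E[Z^2\mid\mathcal F]\le(1+o(1))\,\mathbb E\exp(2nh\|R\|_F^2)+CD^{k^2/2}e^{-cn}.$$
The density of $\sqrt D\,R$ is at most $C\exp(-\|\cdot\|_F^2/4)$, and $nh/D\to0$. The right side is thus $1+o(1)$. By (a) and Chebyshev's inequality, $Z\to1$ in probability. ∎

### A.5 Proof of Theorem 2: sufficiency

Assume $a_1\ge a_0$ and, for now, $\Lambda<\theta$. Take $b<1$ with $\Lambda<\theta b$, and a small $\varepsilon>0$. Put $\delta_t=\ell\,n^{-(a_t-1)/k}$. Place one anchor of each arm at every point of $\ell\mathbb Z^k\cap[-L^2,L^2]^k$. The anchors then have twin distance zero.

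**The planted law.** Given $(\mathcal F,V)$, draw a latent cloud as follows.

1. Independently, each sample draws a site $c_i\in\ell\mathbb Z^k$ with probability proportional to $\varphi_{(1-h^2)I}(c_i-\bar z_i)$.
2. At each site, form as many treated–control pairs as possible, in index order. The pairs and the remaining singletons are called *blocks*. A control singleton has precision $\delta=\delta_0$, and every other block has $\delta=\delta_1$.
3. Independently, each block draws a shift $u$. For a pair, $u\sim\mathcal N(0,(h^2-\delta^2)I)$. For a singleton, $u\in\ell\mathbb Z^k$ has probabilities proportional to the same density.
4. Set $z_i=c_i+u+\delta\zeta_i$, with independent standard Gaussians $\zeta_i$.

Let $\mathcal G$ be the event that the following conditions hold:

- for all samples and blocks, $|\bar z_i|\le L^2/2$, $|c_i-\bar z_i|\le L$, $|u|\le hL$ and $|\zeta_i|\le L$;
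- there are at most $(q-p_1+\varepsilon)n$ control singletons, and at most $(p_1+\varepsilon)n$ other blocks.

On $\mathcal G$, each sample of arm $t$ is within $2L\delta_t$ of its partner or of an anchor of the other arm.

Let $F_V$ be the density of the planted law of $(z_i-\bar z_i)_i$, restricted to $\mathcal G$, with respect to the standard Gaussian law. Choose the version that vanishes on clouds violating these distance bounds, and evaluate it at $(\xi_i)$. If $F_V>0$, the normalization of $W_V$ satisfies
$$\mathrm{CF}_t\le n^{-2(a_t-1+b)/k+o(1)},\qquad t=0,1. \tag{3}$$

**Condition (a).** We need $\mathbb P(\mathcal G)\to1$. The norm bounds follow from (F1) and Gaussian tails. The blocks other than control singletons number at most $n_1$.

To count the pairs, condition only on the treatments, the $m_i$, the anchors and $V$. The sites are then independent. The law of $c_i$ is within $o(1)$, in total variation, of the rounding to $\ell\mathbb Z^k$ of a Gaussian with mean $W_V^\top m_i$ and covariance $L^2(I+o(1))$. Whp $\max_i|(U+V)^\top m_i|\le C\sqrt L$. After division by $L$, this Gaussian is therefore within $o(1)$ of $\mathcal N(W_*^\top m_i,I)$, uniformly in $i$.

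The points $c_i/L$ can thus be coupled with a copy of the reference cloud rounded to $(\ell/L)\mathbb Z^k$, with $o_P(n)$ disagreements. By Lemma 6 there are $(\omega+o_P(1))n$ pairs. This leaves $(p_0-\omega+o_P(1))n$ control singletons, and $p_0-\omega=q-p_1$.

**Condition (b).** Put $K=\varphi_{\Sigma_R}/\varphi_{I_{2k}}$. Taking expectations over two independent planted clouds,
$$\chi=\mathbb E\Big[1_{\mathcal G}1_{\mathcal G'}\prod_iK_i\Big],\qquad K_i=K(z_i-\bar z_i,\ z_i'-\bar z_i'). \tag{4}$$
Drop the indicators and condition on all sites. The union of the two pairings is a bipartite graph, and the $K_i$ within either colour class are independent. By Cauchy–Schwarz,
$$\mathbb E\Big[\prod_iK_i\,\Big|\,\text{sites}\Big]\le\prod_i\mathbb E[K_i^2\mid\text{sites}]^{1/2}.$$

In an eigenbasis of $\Sigma_R$, $K$ is a product of $2k$ factors $\nu^{-1/2}e^{-\beta x^2/2}$, with $\nu=1\pm\rho_l$ and $\beta=1/\nu-1\in[-1/2,\,2/h]$. After the continuous variables are integrated out, each sum over lattice shifts is the sum of a Gaussian function with covariance at least $ch^2I$. By (F4), it may be replaced by an integral, up to a factor $1+O(n^{-10})$.

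The displacement $(z_i-c_i,\,z_i'-c_i')$ is then $\mathcal N(0,h^2I_{2k})$ whatever the blocks. The $i$-th factor thus depends only on $(c_i,c_i')$, and the expectation over sites factorizes. The sums over sites become integrals by (F4) as well.

Each eigendirection then contributes, with $y\sim\mathcal N(0,1-h^2)$ and $y'\sim\mathcal N(0,h^2)$,
$$\mathbb E_y\Big[\big(\mathbb E_{y'}\,\nu^{-1}e^{-\beta(y+y')^2}\big)^{1/2}\Big]=(1+2\beta h^2)^{1/4}\big(1+(1-\nu)h^2\big)^{-1/2}.$$
The two values of $\beta$ attached to $\rho_l$ add up to $2\rho_l^2/s_l^2$. When $s_l^2\ge h$, their joint contribution is at most
$$\exp(h^2\rho_l^2/s_l^2)\,(1-\rho_l^2h^4)^{-1/2}\le\exp(2h\rho_l^2).$$
Multiplying over $l$ and $i$ gives (b).

**Condition (c).** Fix the second cloud in (4). Then $K_i=\varphi_\Delta(z_i-o_i)/\varphi_I(z_i-\bar z_i)$, where $o_i=\bar z_i+R(z_i'-\bar z_i')$ is fixed. On $\mathcal G$, the probability of the site $c_i$ is at most $2\ell^k\varphi_I(z_i-\bar z_i)$, because $hL^2\to0$. This cancels the denominator.

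After integrating the $\zeta_i$, the expectation over the first cloud is at most
$$\sum_{(c_i)}\mathbb E_u\Big[1_{\{\text{all }|u|\le hL\}}\prod_i2\ell^k\varphi_{\Delta+\delta^2I}(c_i+u-o_i)\Big],$$
where the sum runs over the site vectors obeying the block counts of $\mathcal G$. Put
$$\bar\Delta=\Delta+h^2L^2I,\qquad\Theta_t=\big(\det\bar\Delta/\det(\Delta+\delta_t^2I)\big)^{1/2}\ge1 .$$
For one member of each block, use $u^\top\bar\Delta^{-1}u\le1$ to get
$$\varphi_{\Delta+\delta_t^2I}(c_i+u-o_i)\le\Theta_t\,\varphi_{\bar\Delta}(c_i+u-o_i)\le C\Theta_t\,\varphi_{2\bar\Delta}(c_i-o_i).$$
For the other member of a pair, integrate over $u$ to get $\varphi_{\Delta+h^2I}(c_i-o_i)\le CL^k\varphi_{2\bar\Delta}(c_i-o_i)$. Summing over all site vectors with (F4) yields
$$\chi\le(CL^k)^n\,\Theta_1^{(p_1+\varepsilon)n}\,\Theta_0^{(q-p_1+\varepsilon)n}.$$

Write $s_l=n^{-\alpha_l/k}$ with $\alpha_l\ge0$. Then $\Theta_t\le\prod_l2L^2n^{\min((\alpha_l-b)_+,\,a_t-1)/k}$, and $D'\ge(\theta-\varepsilon)n$. Therefore
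$$\chi\prod_ls_l^{D'}\le\exp\Big(\frac{nL}k\Big[\sum_l\Psi(\alpha_l)+o(1)\Big]\Big),$$
where
$$\Psi(\alpha)=(p_1+\varepsilon)\min((\alpha-b)_+,a_1-1)+(q-p_1+\varepsilon)\min((\alpha-b)_+,a_0-1)-(\theta-\varepsilon)\alpha .$$
On $[0,b]$, $\Psi(\alpha)=-(\theta-\varepsilon)\alpha$. On $[b,\infty)$, the maximum is reached at $b+a_1-1$, and by (2) it equals $\Lambda-\theta b+O(\varepsilon)<0$. So $\Psi\le0$ everywhere, and $\Psi\le-c$ on $[b/3,\infty)$. Since $s_l^2<h$ implies $\alpha_l\ge b/3$ for large $n$, (c) follows.

By Lemma 7, some perturbation satisfies (3) whp. Let $b\uparrow1$, and approximate pairs with $\Lambda=\theta$ by pairs with $\Lambda<\theta$. A diagonal sequence attains $(a_0,a_1)$. ∎

### A.6 Proof of Theorem 3(i)

Choose a deterministic $r\to0$, with $r\ge1/L$, such that whp at most $rn$ treated samples are twins. Fix a small $\varepsilon>0$. Take a ball $B$ so large that, for all $W$, $\mathbb P(W^\top X\notin B)\le\varepsilon$ and, by (F2), at most $\varepsilon n$ latent samples lie outside $B$.

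**A short description of the treatments.** Take a grid of side $s$ with $ns^k=r^{-1/2}$. Only $o(n)$ of its cubes meet $B$. Among these, star the cubes that lie within $\sqrt k\,s$ of a treated twin under $\hat W$. Their total volume is at most $Crns^k=C\sqrt r$.

An unstarred cube cannot contain samples of both arms, since a control in it would have its twin within $\sqrt k\,s$. Colour each unstarred cube by the arm it contains, or by 0 if it is empty. There are $e^{o(n)}$ colourings in $\{0,1,*\}$ with starred volume at most $C\sqrt r$.

Replace $\hat W$ by a nearest point $W'$ of an $(s/L^2)$-net, whose size is at most $e^{(\lambda+o(1))n}$. By (F2), only $o(n)$ samples move by more than $s/L$.

The starred cubes and the $(s/L)$-neighbourhoods of the cube boundaries in $B$ have total volume $o(1)$. For a fixed net point and colouring, the probability that this set holds $\varepsilon n$ samples is at most $2^n\,o(1)^{\varepsilon n}$. This survives the union bound over net points and colourings. Hence whp the colouring, read at the points $W'^\top x_i$, predicts all but $3\varepsilon n$ treatments.

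**Counting.** Write $P_W(t\mid z)$ for the conditional law of $T$ given $W^\top X=z$, and $\operatorname{ent}$ for the binary entropy. Fix a net point and a colouring, and condition on the latent cloud. At most $e^{n\operatorname{ent}(3\varepsilon)}$ treatment vectors are predicted with at most $3\varepsilon n$ errors. Those of conditional probability below $e^{-n(\lambda+\operatorname{ent}(3\varepsilon)+\varepsilon)}$ have total probability at most $e^{-n(\lambda+\varepsilon)}$. By the union bound, whp
$$-\frac1n\sum_{i=1}^n\log P_{W'}(t_i\mid W'^\top x_i)\le\lambda+\operatorname{ent}(3\varepsilon)+\varepsilon. \tag{5}$$

**From likelihood to entropy.** Let $\Phi_W(z,t)$ be $-\log P_W(t\mid z)$ times a compactly supported Lipschitz cutoff, with values in $[0,1]$ and equal to 1 on $B$. Put $\tilde H(W)=\mathbb E\,\Phi_W(W^\top X,T)$. Then $0\le H-\tilde H\le\varepsilon$.

By (F3), $\Phi$ is bounded and Lipschitz in $(W,z)$, uniformly in $n$. With (F2), $\tilde H$ and its empirical version are therefore $C$-Lipschitz in $W$. Hoeffding's inequality on nets of constant mesh, whose size is $e^{O(d)}=e^{o(n)}$, shows that they differ by $o_P(1)$ uniformly.

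Together with (5), this gives $H(\hat W)\le\lambda+\operatorname{ent}(3\varepsilon)+3\varepsilon$ whp. The same bounds give $|H(W)-H(W_*)|\le\varepsilon+C\|W-W_*\|$. As $\varepsilon$ is arbitrary, both claims follow. ∎

### A.7 Proof of Theorem 3(ii)

Choose $H'$ and $b<b'<1$ with $\limsup H(W_*)<H'<\lambda b$. In the setting of A.4, place anchors taken from $S$ on the grid of mesh $\ell/L^3$ in $[-L^2,L^2]^k$. This requires $n^{b+o(1)}\le|S|$ anchors. The aim is to keep all other treated samples away from the controls.

**A periodic phase.** Define $\vartheta(z)=L\operatorname{dist}(z/\ell,\mathbb Z^k)^2\bmod1$. This map to $\mathbb R/\mathbb Z$ is $\ell\mathbb Z^k$-periodic and $(\sqrt kL/\ell)$-Lipschitz. On every segment of length $\ell$ and for every arc $I$,
$$\text{the fraction of points with }\vartheta\in I\text{ is }|I|+O(L^{-1/2}). \tag{6}$$
Indeed, the segment splits into at most $k+1$ pieces on which $\vartheta=L(x-x_0)^2+\text{const}$, where $x$ is arclength in units of $\ell$. On either side of $x_0$, substitute $y=L(x-x_0)^2$. The error becomes the integral of a bounded 1-periodic function of mean zero against $dy/(2\sqrt{Ly})$. The range $y\le1$ contributes $O(L^{-1/2})$, and so does the rest, by the second mean value theorem.

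**Allocating the phases.** Fix a small $\varepsilon>0$, and let $\operatorname{pr}$ be the projection onto the ball of radius $1/\varepsilon$. By (F3), the function
$$\tilde\eta=3\varepsilon+(1-6\varepsilon)\,\eta_{W_*}\circ\operatorname{pr}$$
is Lipschitz uniformly in $n$. Put $\tilde\eta_i=\tilde\eta(W_*^\top x_i)$, which is $\mathcal F$-measurable. Assign the arc $I_i=[\varepsilon,\tilde\eta_i-\varepsilon]$ to a treated sample, and $I_i=[\tilde\eta_i+\varepsilon,1-\varepsilon]$ to a control.

We always have $|I_i|\ge\varepsilon$. Inside the ball, $|I_i|\ge(1-6\varepsilon)P_{W_*}(t_i\mid W_*^\top x_i)$. Hence $\mathbb E\log(1/|I_i|)\le H(W_*)+O(\varepsilon)$.

Let $\pi_i$ be the volume fraction of $\{\vartheta\in I_i\}$. By (6), $\pi_i=|I_i|+o(1)$. Put $\psi_i=1_{\{\vartheta\in I_i\}}/\pi_i$ and
$$F_V=1_{\mathcal G}\prod_i\psi_i(z_i).$$
Here $\mathcal G$ requires $\sum_i\log(1/\pi_i)\le nH'$ and, for all $i$, $|W_*^\top x_i|\le L^{3/4}$ and $|z_i-LW_*^\top x_i|\le L^{3/4}$.

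**Conditions of Lemma 7.** For (a), (F4) shows that each $\psi_i(z_i)$ has mean $1+O(n^{-10})$ given $(\mathcal F,V)$. Under the law tilted by $\prod_i\psi_i(z_i)$, the $\xi_i$ are independent with densities at most $C\varphi_I$. So $\mathcal G$ holds whp under this law, by Gaussian tails, (F1) and the law of large numbers, provided $\varepsilon$ is small.

For (b), we have $\Sigma_R\succeq(h/2)I$. Then (F4) in dimension $2k$ gives $\mathbb E[\psi_i(z_i)\psi_i(z_i')\mid\mathcal F,V,V']=1+O(n^{-10})$.

For (c), there are two cases.

- *Some $s_l\ge h$.* Given $\xi_i'$, the vector $\xi_i$ has an independent Gaussian component of standard deviation at least $\ell L$ along some line. Adding a uniform point of a segment of length $\ell$ on that line changes its law by $O(1/L)$ in total variation. By (6), the conditional mean of $\psi_i(z_i)$ is at most $1+o(1)$. Hence $\chi\le e^{o(n)}$, while $\prod_ls_l^{D'}\le h^{D'/2}\le e^{-cn}$.
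- *All $s_l<h$.* Since $F_V\le e^{nH'}$, we have $\chi\le2e^{nH'}$. Moreover $\prod_ls_l^{D'}\le h^{kD'}=e^{-(\lambda b+o(1))n}$, and $\lambda b>H'$.

**Conclusion.** Whp $F_V>0$ for some $V$. Suppose that a control $i$ and a treated non-anchor $j$ then had $|z_i-z_j|\le\ell/L^2$. By $\mathcal G$, their reference positions would differ by $o(1)$, so $|\tilde\eta_i-\tilde\eta_j|\le\varepsilon$. The arcs $I_i$ and $I_j$ would be at distance at least $\varepsilon$. But $\vartheta(z_i)\in I_i$ and $\vartheta(z_j)\in I_j$ differ by at most $\sqrt k/L$, a contradiction.

On the other hand, every control is within $\sqrt k\,\ell/L^3$ of an anchor. After normalization, the twin of every control is therefore an anchor, and so belongs to $S$. ∎
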